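# Explosion or Evasion: Noise Injection in Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian weight noise is usually understood as a penalty on the trace of the Hessian. Orvieto, Raj, Kersting and Bach found that its variance explodes in wide networks, and proposed perturbing one layer at a time. We study the exact objective for ReLU networks of width $m$ at noise level $\sigma$. From depth three on, every scheme of layer-by-layer Gaussian noise levels either explodes when idle neurons are added or loses its regularizer at infinite width. For layer-wise perturbations, the optimal value has order $\sigma^2/(1+m\sigma^2)$, and the Hessian trace of every near-minimizer diverges with the width. The cause is a population of neurons that fire only under noise. With one hidden layer and all weights perturbed, these neurons produce an exact phase transition, beyond which optimal networks fit the labels under noise and predict zero without it. At large width, gradient flow also turns every neuron off. Finally, a scheme with two noise levels keeps a penalty of order $\sigma^2$ at all widths.

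## 1 Introduction

Perturbing the weights before each gradient evaluation amounts to stochastic gradient descent on a smoothed loss. For small $\sigma$, a Taylor expansion identifies this loss with the original one plus $\sigma^2/2$ times the trace of its Hessian. This is the standard reason to expect noise injection to select flat minima (An, 1996; Orvieto et al., 2022).

Orvieto, Raj, Kersting and Bach (2023) asked whether this description survives when the width tends to infinity before $\sigma$ tends to zero. They identified an exploding term of order $m\sigma^4$ and removed it by perturbing a single random layer per step. Their formulas are exact for linear networks. For ReLU networks they hold the activation pattern fixed, and conclude that the penalty remains valid at any depth and width.

Fixing the pattern leaves out the neurons that are off without noise and that the noise turns on. We call these neurons *dormant*. Each contributes little, but about $\sigma^{-2}$ of them can carry the whole prediction. This leads to three questions:

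1. At which width does the Hessian-trace description of ReLU networks break down?
2. What does noise injection select beyond that width?
3. Can any scheme regularize deep ReLU networks of infinite width without variance explosion?

Our answers are as follows.

1. In Section 3 we treat one hidden layer. Under full perturbations, on balanced linearly independent data, the average noiseless margin of optimal networks decreases linearly in $m\sigma^2$ and reaches zero at $m\sigma^2\approx15.1$. At large width, gradient flow turns every neuron off. Under layer-wise perturbations a regularizer survives, and we identify it exactly.
2. In Section 4 we answer the third question negatively from depth three on. For layer-wise perturbations we prove matching upper and lower bounds in both $m$ and $\sigma$. All near-minimizers become sharp once $m\gg\sigma^{-2}$.
3. In Section 4.3 we show that full perturbations also lose their regularizer, and give a modified scheme that keeps it.

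The table lists the order of the optimal value for $M$ layers, with $\Lambda=\log(\mathrm e+m\sigma^2)$. Assumptions are given in the theorems.

| Objective | $M=2$ | $M\ge3$ |
|---|---|---|
| Hessian-trace penalty | $\sigma^2$ | $\sigma^2$ |
| Layer-wise noise | $\sigma^2$ | $\sigma^2/(1+m\sigma^2)$ |
| Full noise | $\sigma^2\Lambda^{-1/2}$ | between $\sigma^2\Lambda^{-1+1/M}$ and $\sigma^2\Lambda^{-1/M}$ |
| Two-level noise | $\sigma^2$ | $\sigma^2$ |

### 1.1 Related work

**Hessian-trace regularization.** Gatmiry et al. (2023) study minimizers of the trace in deep linear networks. Wen, Li and Ma (2023) show that the flattest two-layer ReLU networks need not generalize. Both start from the penalty, whereas we ask whether weight noise induces it.

**Stochastic networks of large width.** Dropout at a fixed rate can be averaged away by duplicating units (Cavazza et al., 2018). Ziyin et al. (2022) prove that the variance of a broad class of optimized stochastic networks vanishes at infinite width. Averaging alone cannot work when every layer is exposed to additive weight noise, because copies increase the noise injected by the next layer. Indeed, the variance does not vanish in Proposition 3 or Theorem 6(b). Coker et al. (2022) show that wide mean-field Bayesian networks with odd activations ignore the data. That effect comes from a KL term, which is absent here.

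**Dependence on noise.** Transmitting a signal through many noisy subthreshold units is a classical idea (Collins, Chow and Imhoff, 1995), and our constructions use it. Label noise and input noise are known to deactivate neurons (Cornacchia et al., 2021; Bricken et al., 2023). Eckstein and Srinivasan (2026) observe that networks trained with pre-activation noise perform best with the noise left on, and trace this to an incentive to operate near saturation. Section 3 proves an extreme form of that effect for weight noise and locates its threshold.

## 2 Perturbations at a fixed noise level

Consider networks with $M\ge2$ layers,
$$h_0=x,\qquad h_l=(W_lh_{l-1})_+,\qquad \Phi(w,x)=W_Mh_{M-1}\in\mathbb R .$$
Let $\mathcal W_m$ be the set of such networks whose hidden layers all have width $m$. We write $\hat{\mathbb E}$ for the average over the data $(x_i,y_i)_{i\le n}$, and $R(w)=\frac12\hat{\mathbb E}(y-\Phi(w,x))^2$.

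Throughout, $0<\sigma\le1$ and some label is nonzero. The inputs are nonzero, pairwise non-parallel, and lie in a cone $\mathcal X=\{x\in\mathbb R^d:e^\top x\ge\|x\|\}$ for some vector $e$. These conditions hold for any distinct inputs once a constant coordinate is appended, that is, when the first layer has biases. Unless stated otherwise, the constants $c,C,m_0>0$ and those implicit in $\asymp$ may depend on the data and on $M$, but not on $m$ or $\sigma$.

### 2.1 Gaussian perturbation schemes

A *scheme* is a bounded random vector $s\in[0,\infty)^M$ of noise levels. The perturbed weights are $w^s=(W_l+s_lE_l)_l$, where the $E_l$ are standard Gaussian matrices, independent of each other and of $s$. The objective is $\mathbb E R(w^s)$. Orvieto et al. (2023) consider two schemes:

- *Full perturbations* use $s=(\sigma,\dots,\sigma)$. Their objective is denoted by $R_\sigma$.
- *Layer-wise perturbations* use level $\tau=\sigma\sqrt M$ in one uniformly chosen layer and zero elsewhere. Their objective is denoted by $\tilde R_\sigma$.

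For both, the Taylor expansion gives
$$R^{\rm(eff)}_\sigma=R+\tfrac{\sigma^2}2T,\qquad T(w)=\hat{\mathbb E}\|\nabla_w\Phi(w,x)\|^2 .$$
Here $T$ is the Hessian trace, and gradients are those of backpropagation.

This penalty cannot be reduced to zero by widening. If $\delta_l$ is the gradient with respect to the pre-activation of hidden layer $l$, homogeneity gives $\Phi=\delta_l^\top h_l$. Hence $\|\nabla_{W_l}\Phi\|_F\ge|\Phi|\,\|h_{l-1}\|/\|h_l\|$ whenever $\Phi\neq0$. Also $\|\nabla_{W_M}\Phi\|_F=\|h_{M-1}\|$. Multiplying and using the AM–GM inequality,
$$\prod_{l=1}^M\|\nabla_{W_l}\Phi\|_F\ge\|x\||\Phi|^{M-1},\qquad \|\nabla_w\Phi\|^2\ge\gamma(x,\Phi), \tag{1}$$
where $\gamma(x,y)=M\|x\|^{2/M}|y|^{2-2/M}$. For $M=2$ this argument appears in Wen et al. (2023).

### 2.2 An inequality in place of the Taylor expansion

Given $h_{l-1}$, a perturbed layer outputs $(W_lh_{l-1}+s_l\|h_{l-1}\|\xi)_+$, where $\xi$ is a standard Gaussian vector. For scalar $u$ and $\xi$, define
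$$p(u)=\mathbb P(u+\xi>0),\quad \mu(u)=\mathbb E(u+\xi)_+,\quad q(u)=\mathbb E(u+\xi)_+^2,\quad v=q-\mu^2 .$$
Our lower bounds for deep networks rest on the following Cramér–Rao inequality for a scale parameter. It is proved in Appendix A.

**Lemma 1.** *Let $F:\mathbb R^m\to\mathbb R$ be Lipschitz and positively 1-homogeneous. For $u\in\mathbb R^m$ and $y\in\mathbb R$,*
$$\mathbb E\big(y-F((u+\xi)_+)\big)^2\ge\frac{y^2}{1+I(u)},\qquad I(u)=\sum_jq(u_j)+\sum_jp(u_j).$$

The first sum is the energy of the layer, which the next layer converts into noise. The second is the expected number of active neurons. It has no counterpart in (1), and dormant neurons can make it large at little cost in energy.

## 3 One-hidden-layer networks with large widths

Let $\Phi(w,x)=\sum_ja_j(b_j^\top x)_+$. The proofs for this section are in Appendix B.

### 3.1 A critical width for full perturbations

For unit inputs, put $\alpha_j=a_j/\sigma$ and $u_j=b_j^\top x/\sigma$. Then, exactly,
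$$R_\sigma(w)=\tfrac12\hat{\mathbb E}(y-\bar\Phi)^2+\tfrac{\sigma^4}2\hat{\mathbb E}\sum_j\big[\alpha_j^2v(u_j)+q(u_j)\big],\qquad \bar\Phi=\sigma^2\sum_j\alpha_j\mu(u_j), \tag{2}$$
where $\bar\Phi$ is the mean prediction under noise.

Lemma 4 shows that $\psi=\mu^2/v-q$ has a unique maximizer $u_*$, and that $u_*<0$. Set
$$\nu_*=\mu(u_*)^2/v(u_*),\qquad \omega_c=2/\nu_* .$$
Numerically, $u_*\approx-0.84$ and $\omega_c\approx15.1$. The proofs do not use these values.

**Theorem 1.** *Let the inputs be linearly independent unit vectors, with half of the labels equal to $1$ and half equal to $-1$. Let $\sigma\to0$ and $m\to\infty$ with $m\sigma^2\to\omega\in[0,\infty)$. Suppose that $w\in\mathcal W_m$ satisfies $R_\sigma(w)\le\inf_{\mathcal W_m}R_\sigma+o(\sigma^2)$. Then $\bar\Phi(w,x_i)\to y_i$ for all $i$, whereas*
$$\hat{\mathbb E}\big[y\,\Phi(w,x)\big]\longrightarrow\Big(1-\frac\omega{\omega_c}\Big)_+ .$$
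*If $\omega>\omega_c$, then $\Phi(w,x_i)\to0$ for all $i$.*

The objective $R_\sigma^{\rm(eff)}$ predicts the limit $1$ for every $\omega$. The threshold lies at ordinary sizes: for $\sigma=0.05$, the width $\omega_c/\sigma^2$ is about 6000.

### 3.2 Gradient flow turns all neurons off

Training also produces dormant networks, for arbitrary labels and without linear independence.

**Theorem 2.** *Fix $\sigma$ and assume that the inputs have unit norm. Let $(a_j^0,b_j^0)$ be i.i.d. with finite variance. Run gradient flow on $R_\sigma$ from $a_j=a_j^0/\sqrt m$, and either $b_j=b_j^0/\sqrt m$, or $b_j=b_j^0$ with $b_j^0$ bounded.*

*There is a time $t_0$, independent of $m$, such that for every finite $t_1>t_0$, with probability tending to one as $m\to\infty$,*
$$b_j(t)^\top x_i<0\qquad\text{for all }i,j\text{ and all }t\in[t_0,t_1].$$
*If $(a_j^0,b_j^0)$ takes finitely many values, as with random signs, this holds for all $t\ge t_0$.*

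The noiseless network then vanishes on the whole convex cone generated by the training inputs.

### 3.3 Layer-wise perturbations

Define
$$\kappa(b)=\sqrt{\hat{\mathbb E}(b^\top x)_+^2}\;\inf_{\lambda>0}\sqrt{\hat{\mathbb E}\,\|x\|^2v(\lambda b^\top x/\|x\|)} .$$
For $\varphi\in\mathbb R^n$, let $\Omega(\varphi)$ be the infimum of $\sum_j|a_j|\kappa(b_j)$ over networks with predictions $\varphi$ on the data.

**Proposition 3.** *For $M=2$, $\displaystyle\lim_{\sigma\to0}\lim_{m\to\infty}\sigma^{-2}\inf_{\mathcal W_m}\tilde R_\sigma=\Omega(y)$.*

The norm of Orvieto et al. (2023) has the indicator $1_{b^\top x\ge0}$ in place of $v$. Since $v$ increases from $0$ to $1$, the ratio of $\Omega$ to their norm lies between $\sqrt{v(0)}\approx0.58$ and $1$. The lower value is attained when $n=1$. With one hidden layer, their conclusion therefore holds up to a universal factor.

## 4 Deeper networks

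The proofs for this section are in Appendix C.

### 4.1 Explosion or evasion

Call a neuron *idle* if its incoming and outgoing weights are zero. A minimal requirement for avoiding variance explosion is that idle neurons should not make the objective diverge. This requirement already forces the regularizer to vanish.

**Theorem 4.** *Let $M\ge3$ and let $s$ be any scheme.*

*(a) Suppose that $\mathbb P(s_1s_2>0)>0$ and $\Phi(w,x)\ne0$. After adding $N$ idle neurons to the first hidden layer of $w$, we have $\liminf_{N\to\infty}N^{-1}\mathbb E\,\Phi(w^s,x)^2>0$.*

*(b) Suppose that $s_1s_2=0$ almost surely, and let $g$ be any ReLU network with $M-1$ layers. For all large $m$ there is $w_m\in\mathcal W_m$ with $\Phi(w_m,\cdot)=g$ on $\mathcal X$, such that*
$$\sup_{x\in\mathcal X,\ \|x\|\le1}\mathbb E\big(\Phi(w_m^s,x)-g(x)\big)^2\longrightarrow0 .$$

*If $M\ge4$ and $s_1s_2=s_2s_3=0$ almost surely, then (b) holds with $\mathbb R^d$ in place of $\mathcal X$ for every $g$ with $M-2$ layers.*

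In case (b), the limiting penalty is zero on every such function $g$. The convergence is uniform over inputs, so more data cannot restore it. It also applies to every Lipschitz loss.

The construction uses two routes. Without first-layer noise, the input travels through very small activations, so all later weights can be large compared with their noise. When the first layer is perturbed, sentinel neurons fire and close this route. A dormant population, which costs nothing in the other case, then transmits the input.

### 4.2 The exact order for layer-wise perturbations

**Theorem 5.** *(a) For all $M\ge2$ and $w\in\mathcal W_m$,*
$$\tilde R_\sigma(w)\ge\frac1{2n}\sum_{i:\,y_i\ne0}\Big(\frac1{\sigma^2\gamma(x_i,y_i)}+\frac{3Mm}{y_i^2}\Big)^{-1}.$$

*(b) For $M\ge3$ and $m\ge m_0$,*
$$\inf_{\mathcal W_m}\tilde R_\sigma\asymp\frac{\sigma^2}{1+m\sigma^2}.$$

*(c) In the setting of (b), every $w\in\mathcal W_m$ with $\tilde R_\sigma(w)\le2\inf_{\mathcal W_m}\tilde R_\sigma$ satisfies*
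$$T(w)\ge c\,(m\sigma^2)^{1/(M-1)} .$$

When $m\sigma^2\to0$, part (a) recovers the bound implied by (1), including its constant. When $m\sigma^2\to\infty$, part (c) says that all near-minimizers become arbitrarily sharp, although interpolating networks of bounded trace exist. Layer-wise perturbations thus break down at the same width, of order $\sigma^{-2}$, as full perturbations.

One might try giving each layer its own width-dependent level, as Haas et al. (2024) do for sharpness-aware minimization. This does not change (b). Rescaling the layers by positive factors with product one preserves $\Phi$, so the infimum depends on the $M$ levels only through their geometric mean.

### 4.3 Full and two-level perturbations

Call the inputs *exposed* if for each $i$ there is $\zeta_i$ with $\zeta_i^\top x_i=0$ and $\zeta_i^\top x_k<0$ for $k\ne i$. Linearly independent inputs are exposed. So are any number of distinct points on a sphere with a constant coordinate appended.

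The *two-level scheme* adds no noise with probability $1/2$. Otherwise it uses level $\sigma$ in one uniformly chosen layer and $2\sigma$ in all the others.

**Theorem 6.** *Let $M\ge2$ and $\Lambda=\log(\mathrm e+m\sigma^2)$.*

*(a) We have $\inf_{\mathcal W_m}R_\sigma\ge c\,\sigma^2\Lambda^{-1+1/M}$. For exposed inputs and $m\ge m_0$, we also have $\inf_{\mathcal W_m}R_\sigma\le C\sigma^2\Lambda^{-1/M}$.*

*(b) Under the two-level scheme, every network of any width satisfies, for all $x$ and $y$,*
$$\mathbb E\big(y-\Phi(w^s,x)\big)^2\ge c_M\min\{y^2,\ \sigma^2\gamma(x,y)\},$$
*where $c_M>0$ depends only on $M$. The optimal value has order $\sigma^2$ for all $m\ge m_0$.*

A neuron that occasionally fires at level $\sigma$ has substantial energy at level $2\sigma$, so dormant populations lose their advantage. The noiseless steps also give $R(w)\le2\,\mathbb ER(w^s)$, which rules out the collapse in Theorem 1. As Theorem 4 requires, the scheme does explode on idle neurons. Unused neurons must be silenced by negative weights (Lemma 2).

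## 5 Conclusion

In ReLU networks, the Hessian-trace description of noise injection breaks down at widths of order $\sigma^{-2}$, where dormant neurons become numerous enough to carry the prediction. Perturbing one layer at a time preserves a regularizer with one hidden layer, but not with more.

Our results on deep networks concern the objective and its near-minimizers, whose weights may grow with the width. We have not shown that training reaches them. Other open questions are the exact logarithmic exponent in Theorem 6(a) for $M\ge3$, an infinite horizon in Theorem 2 for continuous initializations, and the empirical behavior of the two-level scheme.

## A Basic lemmas

Let $\phi$ be the standard Gaussian density. We use the elementary identities
$$\mu'=p,\quad q'=2\mu,\quad v'=2\mu(1-p),\quad \mu=up+\phi,\quad q=u\mu+p,\quad \mu(u)-\mu(-u)=u,$$
and the bounds $0<v\le1$ and $q(u)\le u_+^2+1$. For $t>0$, integration by parts gives
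$$2\mu(-t)=\int_0^\infty z^2(t+z)\phi(t+z)\,dz\ge t\,q(-t). \tag{3}$$

### A.1 Proof of Lemma 1

Let $z=(u+\xi)_+$ and $G(\xi)=F(z)$. For $\eta>-1$ we have $G(\xi+\eta z)=(1+\eta)G(\xi)$. Hence $z^\top\nabla G=G$ almost everywhere. Gaussian integration by parts yields
$$\mathbb EG=\mathbb E\Big[G\sum_jD_j\Big],\qquad D_j=z_j\xi_j-1_{z_j>0}.$$
The $D_j$ are independent and centered. For Lipschitz $f$, integration by parts also gives $\mathbb E(\xi f-f')^2=\mathbb Ef^2+\mathbb Ef'^2$. Thus $\mathbb ED_j^2=q(u_j)+p(u_j)$.

By Cauchy–Schwarz, $(\mathbb EG)^2\le I(u)\operatorname{Var}G$. Therefore
$$\mathbb E(y-G)^2\ge(y-\mathbb EG)^2+\frac{(\mathbb EG)^2}{I(u)}\ge\frac{y^2}{1+I(u)}.\qquad\square$$

### A.2 Tools for the constructions

**Lemma 2 (silencing).** *Under any scheme, a network can be widened without changing its noiseless output on $\mathcal X$, and with an arbitrarily small $L^2$ change in its perturbed output, uniformly over unit vectors of $\mathcal X$.*

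*Proof.* Give the new neurons zero weight in all the original neurons and in the output. Give them incoming weights $-Be$ in the first layer and $-B\mathbf 1$ in later layers. Recall that $\mathbf 1^\top h\ge\|h\|$ for $h\ge0$. So all new neurons output zero on the event $\max_ls_l\|E_l\|_F\le B$.

Off this event, the output is bounded by a polynomial in the $\|E_l\|_F$ that does not depend on $B$. Let $B\to\infty$. $\square$

It therefore suffices to construct networks of width at most $m$.

**Lemma 3 (dormant features).** *There are $\beta_1,\dots,\beta_n$ with $\beta_k^\top x_i<0$ for all $i,k$, such that the matrix $\big(\mu(\beta_k^\top x_i/\|x_i\|)\big)_{ik}$ is invertible. Moreover, any labels can be interpolated at any depth $M\ge2$.*

*Proof.* The admissible $\beta$ form an open set containing $-e$. Suppose that $\sum_ic_i\mu(\beta^\top x_i/\|x_i\|)$ vanishes on this set. By analyticity it vanishes everywhere. Scaling $\beta$ to infinity gives $\sum_ic_i(\beta^\top x_i)_+/\|x_i\|\equiv0$. The kinks of these terms lie on distinct hyperplanes, so all $c_i$ are zero. Hence the admissible feature vectors span $\mathbb R^n$.

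The kink argument also shows that the vectors $((\beta^\top x_i)_+)_i$ span $\mathbb R^n$, which gives interpolation at depth two. Further layers are added using $t=t_+-(-t)_+$. $\square$

Finally, let $G$ be a fixed network. Let $\tilde G$ be its perturbation at levels at most $\eta$, where $\eta$ is bounded, independently of a random vector $H$. Each layer is Lipschitz with constant at most its operator norm. Changing first the input and then one layer at a time gives, for deterministic $H^*$,
$$\mathbb E\big(\tilde G(H)-G(H^*)\big)^2\le C\,\mathbb E\|H-H^*\|^2+C\eta^2\|H^*\|^2. \tag{4}$$
Applying (4) to a fixed interpolating network shows that the full, layer-wise and two-level objectives have infimum $O(\sigma^2)$ for $m\ge m_0$.

## B Proofs for Section 3 (one hidden layer)

### B.1 The optimal dormant neuron

**Lemma 4.** *The function $\psi=\mu^2/v-q$ tends to zero at $-\infty$, increases strictly up to some $u_*<0$, and then decreases strictly. It is negative on $[0,\infty)$.*

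*Proof.* Since $\mu^2\le pq$, we have $\mu^2/v\le p/(1-p)$, so $\psi(-\infty)=0$. By (3), $\psi\ge\mu^2/q-q>0$ on $(-\infty,-2)$. Hence $\psi'$ is positive at arbitrarily negative points.

Let $\lambda=p/\mu$. Using $p-v=\mu(u)\mu(-u)$, differentiation gives
$$\psi'(-t)=\frac{2\mu(-t)^3\mu(t)}{v(-t)^2}\,D(t),\qquad D(t)=\lambda(-t)-\lambda(t)-\mu(t).$$
Put $k=p^2-\phi\mu$. Then $k'=\phi q$ and $k(-\infty)=0$, so $k>0$. Moreover,
$$\lambda'=-k/\mu^2=1-u\lambda-\lambda^2 .$$
Thus $\lambda$ decreases, and $D<0$ on $(-\infty,0]$. At a zero of $D$, substituting $\lambda(-t)=\lambda(t)+\mu(t)$ gives
$$D'(t)=\Theta(t):=2\lambda(t)^2+p(t)+\mu(t)\mu(-t)-2 .$$

We claim that $\Theta$ decreases strictly on $[0,\infty)$. The product $\mu(t)\mu(-t)$ has logarithmic derivative $\lambda(t)-\lambda(-t)\le0$. The remaining terms have derivative $-J/\mu^3$, where $J=4pk-\phi\mu^3$. Now $J(0)=\frac12-\frac1\pi-\frac1{4\pi^2}>0$, and for $t\ge0$,
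$$J'=\phi\,(4k+4pq+t\mu^3-3p\mu^2)>0,$$
because $q\ge\mu^2$. This proves the claim.

The function $D$ is positive at arbitrarily large points. If it were positive somewhere and negative later, it would have zeros $0<t_a<t_b$ with $\Theta(t_a)\le0\le\Theta(t_b)$, contradicting the claim. So the analytic function $D$ changes sign exactly once, at a positive point.

Finally, $\psi(0)=\frac1{\pi-1}-\frac12<0$. $\square$

### B.2 Proof of Theorem 1

**A dual identity.** For $r\in[0,1]$, let
$$\Pi(r)=\sup_{z,u}\big[2rz\mu(u)-z^2v(u)-q(u)\big]=\sup_u\big[r^2\mu^2/v-q\big].$$
This function is convex, and $0\le\Pi(r)\le r^2\Pi(1)$. By (3), $\Pi(r)>0$ for $r>0$. Since $r^2\mu^2/v-q\le\psi$, Lemma 4 confines the maximizers to a compact set, locally uniformly in $r\in(0,1]$.

By Danskin's theorem, each one-sided derivative of $\Pi$ at such $r$ equals $2z\mu(u)$ at some maximizer. At $r=1$ the unique maximizer is $(z_*,u_*)$, with $z_*=\mu(u_*)/v(u_*)$. Hence $\Pi'(1^-)=2\nu_*$.

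For example $i$ and neuron $j$, put $z=y_i\alpha_j$ and $u=b_j^\top x_i/\sigma$. Let $\chi=1$ if $y_i=\operatorname{sign}\alpha_j$, with $\operatorname{sign}0=1$, and let $\chi=0$ otherwise. Define
$$S=z^2v(u)+q(u)-2rz\mu(u)+\Pi(r)\chi\ \ge0 .$$
The classes are balanced, so $\hat{\mathbb E}\chi=1/2$ for each neuron. Completing the square in (2) gives
$$\frac{2R_\sigma}{\sigma^2}=2r-\frac{m\sigma^2}2\Pi(r)-\sigma^2r^2+\Delta,$$
where
$$\Delta=\sigma^{-2}\,\hat{\mathbb E}(1-y\bar\Phi-\sigma^2r)^2+\sigma^2\,\hat{\mathbb E}\sum_jS\ \ge0 .$$

In each case below, we choose $r$ and construct networks with $\Delta\to0$. It follows that $\Delta\to0$ along every sequence in the theorem, and in particular that $\bar\Phi(w,x_i)\to y_i$.

By linear independence, we can prescribe each neuron's values of $u$ freely. In the constructions, each neuron serves the class matching the sign of its output weight. We send $u\to-\infty$ on the other class, where then $S\to0$.

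**The case $\omega\le\omega_c$.** Take $r=1$. For each class, use
$$k=\min\{\lfloor m/2\rfloor,\lfloor1/(\sigma^2\nu_*)\rfloor\}-1$$
neurons at $(z_*,u_*)$. These have $S=0$. Add one neuron with $z=u>0$ and $\sigma^2u\mu(u)=1-k\sigma^2\nu_*$, so that $y\bar\Phi=1$. This neuron has $S\le1+\Pi(1)$, since $v\le1$, $q\le u^2+1$ and $\mu\ge u$. Silence the remaining $o(\sigma^{-2})$ neurons, for which $S\to\Pi(1)\chi$. Then $\Delta\to0$.

Now consider any sequence in the theorem. Since $\mu(u)-u_+=\mu(-|u|)$,
$$y(\bar\Phi-\Phi)=\sigma^2\sum_jz\,\mu(-|u|).$$
We claim that for each $\eta>0$ there is $C_\eta$ such that
$$|z\mu(-|u|)-\nu_*\chi|\le\eta+C_\eta S. \tag{5}$$

If $\chi=0$, then $z\le0$ and $S\ge2|z|\mu(u)$, which suffices. If $\chi=1$, then
$$S=v\,(z-\mu/v)^2+\psi(u_*)-\psi(u).$$
By Lemma 4, small $S$ forces $(z,u)$ close to $(z_*,u_*)$, and then the left side of (5) is at most $\eta$. The function $\mu(u)\mu(-|u|)/v(u)$ is bounded on $\mathbb R$, so in general $|z|\mu(-|u|)\le C(1+\sqrt S)$. This gives (5) when $S$ is bounded away from zero.

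Summing (5) and letting $\eta\to0$ yields $\hat{\mathbb E}\,y(\bar\Phi-\Phi)\to\omega\nu_*/2=\omega/\omega_c$.

**The case $\omega>\omega_c$.** Let $r$ maximize $2r-\frac\omega2\Pi(r)$ on $[0,1]$. The derivative is $2$ at $0^+$ and $2-\omega\nu_*<0$ at $1^-$, so $0<r<1$. The one-sided optimality conditions provide a maximizer $(z,u)$ with $\frac\omega2z\mu(u)\le1$ and one with $\frac\omega2z\mu(u)\ge1$.

Use $\lfloor m/2\rfloor$ neurons per class, mixing these two types in proportions such that $y\bar\Phi\to1$. Multiply the output weights by a factor tending to one to obtain $y\bar\Phi=1$. Then $\Delta\to0$.

For $u\ge0$, Lemma 4 gives $vq\ge\mu^2$, so $z^2v+q\ge2|z|\mu$. Hence $S\ge2(1-r)|z|u_+$ for all $u$. Every sequence in the theorem therefore satisfies
$$\hat{\mathbb E}|\Phi|\le\frac{\Delta}{2(1-r)}\to0.\qquad\square$$

### B.3 Proof of Theorem 2

In this proof, constants may depend on $\sigma$, the initial law and the time horizon. Put $\alpha_j=a_j/\sigma$, $\beta_j=b_j/\sigma$ and $Y=y/\sigma^2$. Define
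$$\rho=Y-\sum_j\alpha_j\mu(\beta_j^\top x),\qquad U(\beta)=\tfrac12\hat{\mathbb E}q(\beta^\top x).$$
After rescaling time by $\sigma^2$, equation (2) gives
$$\dot\alpha_j=\hat{\mathbb E}[\rho\mu-\alpha_jv],\qquad \dot\beta_j=\hat{\mathbb E}\big[(\alpha_j\rho\,p-\tfrac12\alpha_j^2v')x\big]-\nabla U(\beta_j), \tag{6}$$
with all functions evaluated at $\beta_j^\top x$. The flow exists for all time because the loss is smooth and nonnegative.

**Initialization.** There is $K_0$ such that, for any fixed $\eta>0$ and $k\in\mathbb N$, the following hold with probability tending to one:

- $\|\alpha(0)\|\le K_0$ and $\max_j\|\beta_j(0)\|\le K_0$;
- every neuron $(\alpha_j,\beta_j)$ starts within distance $\eta$ of at least $k$ neurons.

Indeed, the bound on $\|\alpha(0)\|$ follows from the law of large numbers. Finite variance makes the coordinates scaled by $m^{-1/2}$ tend to zero uniformly in $j$. For unscaled $b_j^0$, cover the compact support by finitely many small balls of positive probability.

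**A reference flow.** Let $\bar\beta_j$ be the gradient flow of $U$ started at $\beta_j(0)$. The function $U$ is convex, and $U(-Le)\le q(-L)/2$ for $L>0$. The standard bound for convex gradient flows gives
$$U(\bar\beta_j(t))\le\epsilon(t):=\inf_{L>0}\Big[\frac{q(-L)}2+\frac{(K_0+L\|e\|)^2}{2t}\Big],$$
and $\epsilon(t)$ decreases to zero. Choose $t_0$ with $2n\epsilon(t_0)\le q(-1)$. Then $\bar\beta_j(t)^\top x_i\le-1$ for all $i,j$ and all $t\ge t_0$. On $[0,t_1]$, the reference paths stay in a ball independent of $m$.

**Comparison.** By (6),
$$\tfrac d{dt}\|\alpha\|^2\le2\hat{\mathbb E}\rho(Y-\rho)\le\hat{\mathbb E}Y^2-\hat{\mathbb E}\rho^2 .$$
Hence there is $K$, independent of $m$, such that
$$\|\alpha(t)\|^2+\int_0^t\hat{\mathbb E}\rho^2\le K\qquad(t\le t_1). \tag{7}$$

Until some $\|\beta_j-\bar\beta_j\|$ reaches $1$, all neurons lie in a fixed compact convex set. They solve the same time-dependent equation (6), whose Lipschitz constant on that set is at most $C(1+(\hat{\mathbb E}\rho^2)^{1/2})$. By (7) and Grönwall's lemma, neurons that start within distance $\eta$ stay within distance $C\eta$.

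Among any $k$ neurons, one has $|\alpha_j|\le\sqrt{K/k}$. Therefore $\max_j|\alpha_j|\le C\eta+\sqrt{K/k}$. The second equation of (6), the bound (7) and the monotonicity of $\nabla U$ now give
$$\max_j\|\beta_j-\bar\beta_j\|\le C'(\eta+k^{-1/2}).$$
The right side can be made arbitrarily small. So the estimate holds on all of $[0,t_1]$, which proves the first claim.

**Finite support.** With probability tending to one, every neuron has at least $c_0m$ identical copies, for a fixed $c_0>0$. Copies remain identical under the flow.

Choose $t'\ge t_0$ with $\epsilon(t')<c_0/(8n)$, and apply the preceding argument up to time $t'+1$. By (7), some time in $[t',t'+1]$ has $\hat{\mathbb E}\rho^2\le K$. At that time, for large $m$,
$$\sigma^{-4}R_\sigma\le K+m(\epsilon(t')+o(1))<\frac{c_0m}{4n}.$$
This bound persists because the loss decreases. On the other hand, $q(0)=1/2$, so a neuron with $\beta_j^\top x_i\ge0$ and its copies would contribute at least $c_0m/(4n)$. No such neuron can appear later. $\square$

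### B.4 Proof of Proposition 3

Let $\bar\Phi$ now denote the mean prediction when the first layer is perturbed at level $\tau=\sqrt2\sigma$. Then
$$\tilde R_\sigma=\tfrac14\hat{\mathbb E}(y-\Phi)^2+\tfrac14\hat{\mathbb E}(y-\bar\Phi)^2+\frac{\sigma^2}2\sum_j\Big[\hat{\mathbb E}(b_j^\top x)_+^2+a_j^2\,\hat{\mathbb E}\|x\|^2v\Big(\frac{b_j^\top x}{\tau\|x\|}\Big)\Big].$$
The infimum is nonincreasing in $m$. By AM–GM, the last term is at least $\sigma^2\Omega(\Phi)$. By Lemma 3, $\Omega$ is a finite seminorm on $\mathbb R^n$, hence Lipschitz. Thus $\tilde R_\sigma\ge\sigma^2\Omega(y)-C\sigma^4$.

For the upper bound, take an interpolating network and values $\lambda_j$ that nearly attain $\Omega(y)$. Discard neurons that contribute nothing on the data. Replace neuron $j$ by $k_j$ copies of
$$\big(a_j/(k_j\lambda_j\tau),\ \lambda_j\tau b_j\big).$$
This preserves $\Phi$. As $\sigma\to0$, choose the integers $k_j$ so that $k_j\lambda_j^2\tau^2$ converges to the value giving equality in AM–GM.

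It remains to correct $\bar\Phi$. Add $N$ copies of each dormant neuron $\tau\beta_k$ from Lemma 3, with output weights $c_k/N$. By invertibility, the $c_k$ can be chosen so that $\bar\Phi=y$ on the data. These neurons leave $\Phi$ unchanged on the data and cost $O(1/N)$ at fixed $\sigma$. Let $N\to\infty$, and then $\sigma\to0$. $\square$

## C Proofs for Section 4 (deep networks)

### C.1 Proof of Theorem 4

**(a)** Condition on $s$ with $s_1s_2>0$. The law of large numbers gives $\|h_1\|/\sqrt N\to s_1\|x\|/\sqrt2$, while $W_2h_1$ involves only the original neurons. By homogeneity,
$$N^{-1/2}\Phi(w^s,x)\to\frac{s_1s_2\|x\|}{\sqrt2}\,\tilde G(\xi_+)\quad\text{in law},$$
where $\tilde G$ consists of the perturbed layers $3,\dots,M$.

The limit is nonzero when $\xi$ is close to the noiseless second pre-activation and the later perturbations are small. This event has positive probability. Fatou's lemma concludes.

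**(b)** Here constants may depend on $g$, $e$ and the bound on $s$. Let $V_1,\dots,V_{M-1}$ be the weights of $g$. Let $P$ be the matrix whose rows are $e$ and the sums of $e$ with each coordinate vector. Then $Px\ge0$ on $\mathcal X$, and $QP=I$ for some matrix $Q$. Set
$$A=\sqrt N,\qquad \delta=A^{-(M-1)},\qquad \varepsilon=N^{-1/4}.$$

The first layer has three groups:

- *carriers*, with weights $\delta P$ and output $h^{\rm car}$;
- $N$ *sentinels*, with zero incoming weights and average output $\bar h^{\rm sen}\in\mathbb R$;
- $N$ copies of a *dormant* block, with weights $-\varepsilon P$ and average output $\bar h^{\rm dor}\in\mathbb R^{d+1}$.

Define $\hat x=\frac2\varepsilon Q(\bar h^{\rm sen}\mathbf 1-\bar h^{\rm dor})$, which is a linear function of $h_1$. The second layer has two blocks, with pre-activations
$$AV_1Qh^{\rm car}-B\bar h^{\rm sen}\mathbf 1\qquad\text{and}\qquad A\delta V_1\hat x .$$
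The remaining weights are $AV_2[I,I],AV_3,\dots,AV_{M-1}$.

Let $G$ be the fixed network with weights $V_2[I,I],V_3,\dots,V_{M-1}$, and let $H=h_2/(A\delta)$. The output is $\tilde G(H)$, where $\tilde G$ is $G$ perturbed at levels $s_l/A$. Both choices
$$H^*=((V_1x)_+,0)\qquad\text{and}\qquad H^*=(0,(V_1x)_+)$$
satisfy $G(H^*)=g(x)$. Without noise, $H$ equals the first, so $\Phi=g$ on $\mathcal X$. By (4) and homogeneity, it remains to bound $\mathbb E\|H-H^*\|^2$ for unit $x$, conditionally on $s$.

*If $s_1=0$,* only the carriers are active, and $\|h_1\|=\delta\|Px\|$. With the first choice of $H^*$, we get $\mathbb E\|H-H^*\|^2\le C/A^2$.

*If $s_1>0$,* then $s_2=0$, and we use the second choice. We have
$$\mathbb E[\bar h^{\rm sen}-\bar h^{\rm dor}_j]=\int_0^{\varepsilon(Px)_j}p(-t/s_1)\,dt .$$
Since $p(0)=1/2$ and $p$ is bounded and Lipschitz,
$$\mathbb E\|\hat x-x\|^2\le C\min(1,\varepsilon/s_1)^2+\frac C{N\varepsilon^2}.$$
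This controls the second block of $H$. Its average over $s$ on $\{s_1>0\}$ tends to zero by dominated convergence.

The first block of $H$ has norm at most
$$C\delta^{-1}\big(C(1+\|\xi\|)-B\bar h^{\rm sen}/A\big)_+,$$
where $\xi$ is the carrier noise. The law of this bound does not depend on $x$. The variable $\bar h^{\rm sen}$ is independent of $\xi$ and vanishes with probability $2^{-N}$. By dominated convergence, we can choose $B$ so that the second moment of this bound, averaged over $s$ on $\{s_1>0\}$, is at most $C2^{-N}\delta^{-2}=O(1/N)$.

Take $N$ proportional to $m$ and apply Lemma 2.

**Removing the cone.** Use a first layer with weights $A'(I,-I)^\top$. Its output lies in the nonnegative orthant, which is contained in the cone defined by $e=\mathbf 1$. Apply the construction above, in layers $2,\dots,M$, to
$$g'(h)=g([I,-I]h/A').$$
The noiseless output is $g(x)$, and $\mathbb E(g'(h_1)-g(x))^2\le C/A'^2$ for unit $x$.

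Our bounds were uniform in the input conditionally on $s$. So the remaining error tends to zero as $N\to\infty$ with $A'$ fixed. Let $A'\to\infty$ slowly. Finally, pad the first layer with idle neurons, which have no effect because $s_1s_2=0$. $\square$

### C.2 Proof of Theorem 5

**(a)** Fix an example with $y\ne0$. Let $\mathcal E_l$ be its mean squared error when layer $l$ is perturbed, and let $\bar{\mathcal E}$ be the average over $l$. Put
$$\theta=1-3Mm\bar{\mathcal E}/y^2 .$$
It suffices to prove $\bar{\mathcal E}\ge\sigma^2\gamma(x,y)\,\theta$, which rearranges to the stated bound for this example. We may assume $\theta>0$. Then $\mathcal E_M<y^2$, so the noiseless activations $h_l$ are all nonzero. Let $g_l=\|h_l\|/\|h_{l-1}\|$.

For $l<M$, apply Lemma 1 with $u=W_lh_{l-1}/(\tau\|h_{l-1}\|)$. Since $\|u_+\|=g_l/\tau$, we have $1+I(u)\le g_l^2/\tau^2+3m$. Hence
$$g_l^2\ge\tau^2\Big(\frac{y^2}{\mathcal E_l}-3m\Big)\ge\frac{\tau^2y^2\theta}{\mathcal E_l}.$$
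For the last layer,
$$\mathcal E_M=(y-\Phi)^2+\tau^2\|h_{M-1}\|^2\ge\tau^2\|x\|^2\prod_{l<M}g_l^2. \tag{8}$$
Thus $\prod_l\mathcal E_l\ge\tau^{2M}\|x\|^2|y|^{2M-2}\theta^{M-1}$. Since $\tau^2=M\sigma^2$ and $\theta\le1$, AM–GM gives the claim.

**(b)** The lower bound follows from (a), and the upper bound $C\sigma^2$ follows from (4). It remains to prove the upper bound $C/m$.

Use the construction of Theorem 4(b) with an interpolating network $g$. Replace its dormant group by $N$ copies of each neuron $\tau\beta_k$ from Lemma 3. By invertibility, there is a matrix $D$, independent of $\tau$ and $N$, such that $\hat x=D\bar h^{\rm dor}/\tau$ has mean $x_i$ on each input $x_i$ under first-layer noise. Its variance is $O(1/N)$. Without first-layer noise it is zero.

All other errors in that construction are $O(1/N)$, uniformly in $\sigma\le1$. Taking $N$ proportional to $m$ gives the bound.

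**(c)** Fix an example with $y\neq0$. By (b), $\mathcal E_M\le C/m$. For $m\ge m_0$, equation (8) gives $|\Phi|\ge|y|/2$ and
$$\|\nabla_{W_M}\Phi\|_F^2=\|h_{M-1}\|^2\le\frac C{m\sigma^2}.$$
By (1), $\prod_{l<M}\|\nabla_{W_l}\Phi\|_F^2\ge c\,m\sigma^2$. AM–GM concludes. $\square$

### C.3 Proof of Theorem 6

**Lemma 5.** *There are universal constants $c,C$ with the following property. If $u\in\mathbb R^m$ and $I(u)\ge K\ge1$, then with probability at least $1-C/K$,*
$$\|(u+\xi)_+\|^2\ge\frac{cK}{\log(\mathrm e+m/K)}\qquad\text{and}\qquad\|(u+2\xi)_+\|^2\ge cK .$$

*Proof.* We may assume $K\ge16$.

Suppose first that $\sum_jq(u_j)\ge K/2$. For $\lambda\in\{1,2\}$, the variable $\|(u+\lambda\xi)_+\|$ has second moment at least $K/2$, because this moment is even and convex in $\lambda$. Its variance is at most $4$ by the Gaussian Poincaré inequality. Chebyshev's inequality gives both claims.

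Otherwise $\sum_jp(u_j)\ge K/2$. We use the fact that a sum of independent indicators with mean $L$ is at least $L/2$ with probability at least $1-4/L$.

For the second claim, $\mathbb P(u_j+2\xi_j\ge1)\ge p(u_j)/7$. Indeed, the left side is at least $p(-1)>1/7$ if $u_j\ge-1$, and at least $p(u_j)$ if $u_j<-1$. So the expected number of coordinates of size at least $1$ is at least $K/14$.

For the first claim, let $t^2=2\log(\mathrm e+4m/K)$. Coordinates with $u_j<-t$ contribute at most $K/4$ to $\sum_jp(u_j)$. For the others, the bound $(\log p)'(u)\le1+(-u)_+$ gives $p(u_j-1/t)\ge \mathrm e^{-3}p(u_j)$. So the expected number of coordinates of size at least $1/t$ is at least $\mathrm e^{-3}K/4$. $\square$

**Lower bounds.** Fix $(x,y)$ with $y\ne0$. Let $\lambda=1$ for full perturbations and $\lambda=2$ for the two-level scheme. Let *pattern $l$* use level $\sigma$ in layer $l$ and $\lambda\sigma$ elsewhere. Write $\delta^2y^2$ for the largest mean squared error among the $M$ patterns. The error of the scheme is at least $\delta^2y^2/(2M)$.

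If $\delta$ exceeds a small constant depending on $M$, both lower bounds are immediate. Otherwise set $K=1/(8M\delta^2)$ and run the network with pattern $M$.

For $l<M$, the vector $h_{l-1}$ has the same law as under pattern $l$. By Markov's inequality, with probability at least $1-1/(4M)$, the conditional error of pattern $l$ given $h_{l-1}$ is at most $4M\delta^2y^2$. In particular, $h_{l-1}\ne0$ on this event.

The mean output given $h_l$ is Lipschitz and 1-homogeneous in $h_l$. On this event, Jensen's inequality and Lemma 1 therefore give
$$I(u)\ge\frac1{4M\delta^2}-1\ge K,\qquad u=\frac{W_lh_{l-1}}{\sigma\|h_{l-1}\|}.$$

Under pattern $M$, we have $h_l=\sigma\|h_{l-1}\|(u+\lambda\xi)_+$. Put $L=\log(\mathrm e+m/K)$ if $\lambda=1$, and $L=1$ if $\lambda=2$. By Lemma 5 and a union bound, with probability at least $1/2$,
$$\|h_l\|^2\ge\frac{c\sigma^2K}L\|h_{l-1}\|^2\qquad\text{for all }l<M .$$
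The noise in the last layer then gives
$$\delta^2y^2\ge\sigma^2\,\mathbb E\|h_{M-1}\|^2\ge\tfrac12\sigma^2\|x\|^2\Big(\frac{c\sigma^2}{8M\delta^2L}\Big)^{M-1}.$$
Equivalently,
$$\delta^2y^2\ge c_M\,\sigma^2\gamma(x,y)\,L^{-1+1/M}.$$

For $\lambda=2$ this proves the inequality in (b), and (4) gives the matching upper bound on the optimal value. For $\lambda=1$, either $\delta\ge\sigma$ or $L\le C\Lambda$. Both cases give the lower bound in (a).

**Upper bound in (a).** Fix $t\ge1$. For each $i$, use $N$ first-layer neurons with weight $-\sigma t\,x_i/\|x_i\|+B\zeta_i$, and let $B\to\infty$. On input $x_i$, the neurons of group $i$ output independent copies of $\sigma\|x_i\|(\xi-t)_+$, and the other groups vanish in $L^2$.

Let $a$ have entries $y_i/(N\sigma\|x_i\|\mu(-t))$ on group $i$. Put $K=N\mu(-t)^2/q(-t)$. Then $a^\top h_1$ has mean $y_i$ and variance at most $C/K$. By (3),
$$\mathbb E\|h_1\|^2\le C\sigma^2K/t^2 .$$

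For $M=2$, take $W_2=a^\top$. For $M\ge3$, put $A=\sigma\sqrt K$ and take
$$W_2=A^{-(M-2)}(a,-a)^\top,\qquad W_l=AI_2\quad(2<l<M),\qquad W_M=A(1,-1).$$
If $K\ge1$, the mean squared error is at most
$$C\big(K^{-1}+\sigma^{2M}K^{M-1}t^{-2}\big).$$
This is immediate for $M=2$. For $M\ge3$ it follows from (4), with $H=A^{M-2}h_2$, $H^*=((y_i)_+,(-y_i)_+)$ and $\eta=\sigma/A$.

Since $\mu^2\le q$, we can choose $N$ so that $K$ lies between $\sigma^{-2}t^{2/M}$ and twice that value. The error is then at most $C\sigma^2t^{-2/M}$. By (3) and $\mu(-t)\ge\phi(t+2)$, the width used satisfies
$$nN\le C_1\sigma^{-2}\mathrm e^{t^2}.$$
If $\log(m\sigma^2/C_1)\ge1$, take this quantity as $t^2$. It has order $\Lambda$, which gives the claim. Otherwise $\Lambda$ is bounded, and the estimate $C\sigma^2$ from (4) suffices. $\square$
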